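\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Uniform Error Bounds for\\ Sparse Spectral Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Spectral Graphical Lasso (SGLASSO) estimates the inverse spectral density matrix of a high-dimensional time series from a kernel-smoothed periodogram. Wang, Shen and Zhou bounded its error in the elementwise maximum, Frobenius, and spectral norms, uniformly in frequency, under polynomially decaying physical dependence. We give a short proof of their theorem, including the spectral density bound on which it rests. The main observation is that the error of the graphical lasso solves an exact linear system. The matrix of this system is positive definite, and the optimality conditions alone place it close to the population Hessian. The analysis therefore needs no restricted log-determinant program, no series expansion of a matrix inverse, and no fixed-point argument. It also gives smaller constants under a weaker scaling condition.
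\end{abstract}

\section{Introduction}

Zeros of the inverse spectral density matrix describe the conditional linear structure of a stationary time series \citep{Dahlhaus2000}. In high dimensions, this matrix has been estimated by constrained $\ell_1$ minimization \citep{Fiecas2019} and by a complex graphical lasso \citep{Deb2024}. Recently, \citet{WSZ2026} introduced SGLASSO, which applies the real graphical lasso to a real-block form of the smoothed periodogram. Their Theorem~3.1 bounds the error of the smoothed periodogram at all frequencies simultaneously, under the physical dependence measure of \citet{Wu2005}. Their main result, Theorem~3.2, converts this into uniform error bounds for SGLASSO.

The established method for such a conversion is the primal--dual witness argument of \citet{Ravikumar2011}. It introduces a second log-determinant program, restricted to the true support. The inverse of its solution is expanded in a matrix series, whose remainder is quadratic in the unknown error. Brouwer's theorem is then used to show that this error is small, and a dual feasibility check identifies the restricted solution with the estimator. Witness constructions have been developed for complex matrices by \citet{Deb2024} and for operators by \citet{Waghmare2023}. \citet{Graczyk2025} repaired a step in the original argument, weakened its hypotheses, and extended it to other penalties, again using a restricted program, residual bounds, and a fixed point. \citet{WSZ2026} likewise describe their analysis in terms of a restricted problem and an inverse-expansion remainder. We rely on that description, as their supplement was not available to us.

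This paper makes two contributions. First, we replace the nonlinear part of this method by one identity. Let $S$ be the population matrix and let $\Psi$ be the graphical lasso estimate of $S^{-1}$. Then
\begin{equation}\label{eq:identity}
S(\Psi-S^{-1})\Psi^{-1}=-(\Psi^{-1}-S).
\end{equation}
We keep the factor $\Psi^{-1}$ unexpanded and read \eqref{eq:identity} as a linear system for the error, with positive definite matrix $\Psi^{-1}\otimes S$. The optimality conditions make $\Psi^{-1}-S$ entrywise small before anything is known about the error itself. They thus control both the right-hand side and the distance of the system matrix from the Hessian $S\otimes S$, and only linear algebra remains. Second, we combine this with a direct proof of the spectral density bound to obtain the full theorem, under a weaker scaling condition. Apart from textbook facts, the only result we quote is the martingale moment inequality \eqref{eq:rio}.

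Several ingredients are classical. Equation \eqref{eq:identity} is the resolvent identity, and the entrywise constraint on $\Psi^{-1}$ is the dual constraint of \citet{Banerjee2008}. Once the system is linear, we argue as in the irrepresentability analysis of the ordinary lasso \citep{ZhaoYu2006,Wainwright2009}. Exact linearization of optimality conditions by an averaged Hessian appears, for example, in \citet{LohWainwright2017}. What we have not seen before is the use of $\Psi^{-1}\otimes S$, together with the dual constraint, to dispense with localizing the estimator. For the spectral density bound we claim only a compact presentation of known tools. The treatment of quadratic forms follows the coupling and projection method of \citet{LiuWu2010} and \citet{XiaoWu2011}, and uniformity in frequency comes from an elementary Nikolskii-type inequality.

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material, which is included below.

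Our notation is as follows. For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$, $\|\cdot\|_F$, and $\|\cdot\|_2$ are the largest entry modulus, the largest absolute row sum, the Frobenius norm, and the spectral norm. We put $\|Y\|_{1,\mathrm{off}}=\sum_{i\ne j}|Y_{ij}|$ and, for real matrices, $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. For a set $A$ of index pairs, $Y_A$ is the vector of entries of $Y$ in $A$. Rows and columns of Kronecker products are indexed by such pairs. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable or the $\ell_q$ norm of a sequence. Finally, $\mathbb S^N_{++}$ is the set of real symmetric positive definite $N\times N$ matrices, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $a_+=a\vee0$.

\section{Methodology}\label{sec:method}

The estimators in this section are those of \citet{WSZ2026}.

\subsection{Kernel-Smoothed Periodogram Estimator}

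We observe $X_1,\dots,X_n$ from a centered stationary process in $\mathbb R^p$ whose autocovariances $\Gamma(\tau)=\mathbb E(X_{t+\tau}X_t^\top)$ are absolutely summable. Its spectral density and periodogram are
\[
f(\omega)=\frac1{2\pi}\sum_{\tau\in\mathbb Z}\Gamma(\tau)e^{-\mathrm i\tau\omega},
\qquad
I_n(\omega)=\frac1{2\pi n}\sum_{s,t=1}^nX_sX_t^\top e^{-\mathrm i(s-t)\omega}.
\]
Given a nonnegative kernel $K$ and a bandwidth $h_n>0$, put
\[
\tilde f(\omega)=\int_{-\pi}^{\pi}W_{h_n}(\omega-\theta)I_n(\theta)\,\mathrm d\theta,
\qquad
W_{h_n}(a)=\frac1{h_n}\sum_{\ell\in\mathbb Z}K\Bigl(\frac{a+2\pi\ell}{h_n}\Bigr).
\]
Both $I_n(\omega)$ and $\tilde f(\omega)$ are Hermitian positive semidefinite.

\subsection{The SGLASSO Estimator}

The target is $\Theta(\omega)=f(\omega)^{-1}$. For $Z\in\mathbb C^{p\times p}$, let
\[
\mathcal R(Z)=\begin{pmatrix}\Re Z&-\Im Z\\ \Im Z&\Re Z\end{pmatrix}.
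\]
This is the matrix of $z\mapsto Zz$ in the real coordinates $v=(\Re z,\Im z)$, so $\mathcal R$ respects products and inverses. Also, $\mathcal R(Z)$ is symmetric exactly when $Z$ is Hermitian. In that case $v^\top\mathcal R(Z)v=z^*Zz$, so $Z$ and $\mathcal R(Z)$ are positive definite, or semidefinite, together. Write
\[
\mathcal S(\omega)=\mathcal R(f(\omega)),\qquad
\tilde{\mathcal S}(\omega)=\mathcal R(\tilde f(\omega)),\qquad
\mathcal T(\omega)=\mathcal R(\Theta(\omega))=\mathcal S(\omega)^{-1}.
\]
SGLASSO minimizes
\begin{equation}\label{eq:objective}
\operatorname{tr}(\tilde S\Psi)-\log\det\Psi+\lambda\|\Psi\|_{1,\mathrm{off}},
\qquad\Psi\in\mathbb S^N_{++},
\end{equation}
with $N=2p$, input $\tilde S=\tilde{\mathcal S}(\omega)$, and tuning parameter $\lambda=\lambda_{n,\omega}>0$. The complex estimator $\tilde\Theta(\omega)$ is defined by the next statement, which is Proposition~2.1 of \citet{WSZ2026}. We reprove it for completeness.

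\begin{proposition}\label{prop:exist}
If $\tilde f(\omega)$ has positive diagonal, then the SGLASSO program has exactly one minimizer. It equals $\mathcal R(\tilde\Theta(\omega))$ for a unique Hermitian positive definite matrix $\tilde\Theta(\omega)$.
\end{proposition}

\section{Theoretical Results}\label{sec:theory}

Suppose that $X_t=G(\mathcal H_t)$, where $G$ is measurable, $\mathcal H_t=(\dots,\varepsilon_{t-1},\varepsilon_t)$, and the innovations $\varepsilon_t$ are i.i.d. For a function $Y$ of the innovations, let $Y^{(k)}$ be its value after $\varepsilon_k$ is replaced by an independent copy. The physical dependence measure is
\[
\delta_{t,q,j}=\|X_{t,j}-X_{t,j}^{(0)}\|_q .
\]
It vanishes for $t<0$, and stationarity gives $\|X_{t,j}-X^{(k)}_{t,j}\|_q=\delta_{t-k,q,j}$. The constants in the assumptions below do not depend on $n$ or $p$.

\begin{assumption}\label{ass:dep}
For some $\vartheta\ge0$, $\beta>0$, and $0<\mathcal K<\infty$,
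\[
\sum_{t\ge m}\delta_{t,q,j}\le\mathcal Kq^\vartheta(m+1)^{-\beta}
\qquad\text{for all }m\ge0,\ q\ge2,\ 1\le j\le p.
\]
\end{assumption}

\begin{assumption}\label{ass:kernel}
The kernel $K$ is a bounded symmetric probability density supported on $[-1,1]$. For some $H,C_0>0$, we have $C_0/n\le h_n\le H$.
\end{assumption}

\begin{theorem}[Wang, Shen and Zhou]\label{thm:density}
Let Assumptions~\ref{ass:dep} and~\ref{ass:kernel} hold, and let $\gamma>0$. There are $C_1,C_2>0$, determined by $\gamma,\vartheta,\beta,K,H,C_0$, for which the event
\begin{equation}\label{eq:density}
\sup_{\omega\in[-\pi,\pi]}\|\tilde f(\omega)-f(\omega)\|_{\max}
\le\Delta_f:=C_1\mathcal K^2b_\beta(h_n)+C_2\mathcal K^2\frac{[1+\log(np^2)]^{2\vartheta+1}}{\sqrt{nh_n}}
\end{equation}
has probability at least $1-n^{-\gamma}$. Here
\[
b_\beta(h)=\begin{cases}h^\beta,&0<\beta<2,\\ h^2[1+(\log h^{-1})_+],&\beta=2,\\ h^2,&\beta>2.\end{cases}
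\]
\end{theorem}

We pass from $\tilde f$ to $\tilde\Theta$ by the following deterministic result. Its proof contains the main simplification.

\begin{proposition}\label{prop:glasso}
Let $S\in\mathbb S^N_{++}$, $T=S^{-1}$, and $\Xi=S\otimes S$. Let $A=\{(i,j):T_{ij}\ne0\}$, and suppose that no row of $T$ has more than $m$ nonzero entries. Assume that
\[
\|S\|_\infty\le\phi_S,\qquad
\|(\Xi_{AA})^{-1}\|_\infty\le\phi_\Xi,\qquad
\|\Xi_{A^cA}(\Xi_{AA})^{-1}\|_\infty\le1-\alpha
\]
for some $\alpha\in(0,1]$, the last norm being zero if $A^c$ is empty. Let $\tilde S$ be symmetric with $\|\tilde S-S\|_{\max}\le\Delta$. Let $\lambda>0$ and $\eta:=\lambda+\Delta$ satisfy
\begin{equation}\label{eq:small}
\lambda\ge8\Delta/\alpha,\qquad m\phi_S\phi_\Xi\,\eta\le\alpha/4.
\end{equation}
Then any minimizer $\Psi$ of \eqref{eq:objective} vanishes on $A^c$ and satisfies $\|\Psi-T\|_{\max}\le\frac43\phi_\Xi\eta$.
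\end{proposition}

To apply this at every frequency, let $\mathcal E_\omega$ and $\tilde{\mathcal E}_\omega$ be the sets of ordered pairs $(i,j)$, $i\ne j$, at which $\Theta(\omega)$ and $\tilde\Theta(\omega)$, respectively, are nonzero. Put $s^{\max}=\sup_\omega|\mathcal E_\omega|$. Let $d^{\max}$ be the largest number of nonzero entries, diagonal included, in any row of any $\Theta(\omega)$. Let $\mathcal A_\omega$ be the support of $\mathcal T(\omega)$, let $\Xi(\omega)=\mathcal S(\omega)\otimes\mathcal S(\omega)$, and put
\[
\phi^{\max}_{\mathcal S}=1\vee\sup_\omega\|\mathcal S(\omega)\|_\infty,
\qquad
\phi^{\max}_\Xi=1\vee\sup_\omega\bigl\|\Xi_{\mathcal A_\omega\mathcal A_\omega}(\omega)^{-1}\bigr\|_\infty .
\]
All suprema in $\omega$ are over $[-\pi,\pi]$.

\begin{assumption}\label{ass:eigen}
For some $\Lambda_{\min}>0$, all eigenvalues of every $f(\omega)$ are at least $\Lambda_{\min}$.
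\end{assumption}

\begin{assumption}\label{ass:irrep}
For some $\alpha\in(0,1]$,
\[
\sup_\omega\bigl\|\Xi_{\mathcal A_\omega^c\mathcal A_\omega}(\omega)\,\Xi_{\mathcal A_\omega\mathcal A_\omega}(\omega)^{-1}\bigr\|_\infty\le1-\alpha .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:dep}--\ref{ass:irrep} hold. Fix $\gamma>0$, and define $\Delta_f$ using any constants $C_1,C_2$ for which Theorem~\ref{thm:density} is valid. Let $c_\lambda\ge8/\alpha$ and $C_\lambda=1+c_\lambda$. Suppose that $(8/\alpha)\Delta_f\le\lambda_{n,\omega}\le c_\lambda\Delta_f$ for all $\omega$, and that
\begin{equation}\label{eq:scaling}
\Delta_f<\Lambda_{\min},\qquad
8\,d^{\max}\phi^{\max}_{\mathcal S}\phi^{\max}_\Xi C_\lambda\Delta_f\le\alpha .
\end{equation}
Put $r=\frac43C_\lambda\phi_\Xi^{\max}\Delta_f$. On the event \eqref{eq:density}, and hence with probability at least $1-n^{-\gamma}$, the estimator is well defined with $\tilde{\mathcal E}_\omega\subseteq\mathcal E_\omega$ at every frequency, and
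\begin{align*}
\sup_\omega\|\tilde\Theta(\omega)-\Theta(\omega)\|_{\max}&\le\sqrt2\,r,\\
\sup_\omega\|\tilde\Theta(\omega)-\Theta(\omega)\|_F&\le\sqrt{p+2s^{\max}}\;r,\\
\sup_\omega\|\tilde\Theta(\omega)-\Theta(\omega)\|_2&\le\sqrt2\,d^{\max}\,r.
\end{align*}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~3.2 of \citet{WSZ2026}. That theorem has the same tuning range and the same three bounds, with $2$ in place of $\frac43$ in the definition of $r$. It also assumes an upper bound on the eigenvalues of $f$, and in place of \eqref{eq:scaling} it requires
\[
\Delta_f<\min\Bigl\{\Lambda_{\min},\ \bigl[16\,d^{\max}(\phi^{\max}_{\mathcal S})^3(\phi^{\max}_\Xi)^2C_\lambda^2\bigr]^{-1}\Bigr\}.
\]
Since $C_\lambda>8/\alpha$ and $\phi^{\max}_{\mathcal S},\phi^{\max}_\Xi\ge1$, this requirement gives
\[
8\,d^{\max}\phi^{\max}_{\mathcal S}\phi^{\max}_\Xi C_\lambda\Delta_f
<\frac{\alpha}{16(\phi^{\max}_{\mathcal S})^2\phi^{\max}_\Xi}\le\alpha ,
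\]
and so implies \eqref{eq:scaling}. The second restriction on $\Delta_f$ has thus been relaxed by a factor of more than $16(\phi^{\max}_{\mathcal S})^2\phi^{\max}_\Xi$. We do not claim that Proposition~\ref{prop:glasso} is sharper than the results of \citet{Graczyk2025}, who work under a weaker irrepresentability condition.
\end{remark}

The support recovery result of \citet[Corollary~3.1]{WSZ2026} follows as well.

\begin{corollary}\label{cor:support}
In the setting of Theorem~\ref{thm:main}, let $\Omega\subseteq[-\pi,\pi]$ be such that $|\Theta_{ij}(\omega)|>\sqrt2\,r$ whenever $\omega\in\Omega$ and $(i,j)\in\mathcal E_\omega$. With probability at least $1-n^{-\gamma}$, we have $\tilde{\mathcal E}_\omega=\mathcal E_\omega$ for all $\omega\in\Omega$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The usual analysis of the graphical lasso must first localize the estimator, because its remainder is quadratic in the unknown error. Identity \eqref{eq:identity} replaces that remainder by a linear term whose coefficient is known in advance to be small. This shortens the proof and accounts for the weaker condition \eqref{eq:scaling}. Since Proposition~\ref{prop:glasso} is deterministic, it can be paired with any entrywise bound on the input matrix. One example is the finite-moment bound in Proposition~3.1 of \citet{WSZ2026}, a separate result that their main theorem does not use and that we have not reproved.

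\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Proposition~\ref{prop:exist}}

For existence we shrink the input toward its diagonal, as in \citet{Duchi2008}. Choose $t\in(0,1]$ with $t\|\tilde S\|_{\max}\le\lambda$. The matrix $S_t=(1-t)\tilde S+t\operatorname{diag}(\tilde S)$ has smallest eigenvalue $c>0$. If $\mu_1,\dots,\mu_N$ are the eigenvalues of $\Psi$, then \eqref{eq:objective} is at least
\[
\operatorname{tr}(S_t\Psi)-\log\det\Psi\ge\sum_{i=1}^N(c\mu_i-\log\mu_i).
\]
Its sublevel sets are therefore compact subsets of $\mathbb S^N_{++}$. A minimizer exists, and it is unique by strict convexity.

The matrix $J=\mathcal R(\mathrm iI_p)$ is a signed permutation matrix that commutes with $\tilde S$. Hence $\Psi\mapsto J^\top\Psi J$ preserves the objective, and the unique minimizer commutes with $J$. It thus represents a complex-linear map, that is, it equals $\mathcal R(\tilde\Theta)$ for a unique $\tilde\Theta$. This matrix is Hermitian positive definite because $\mathcal R(\tilde\Theta)\in\mathbb S^{2p}_{++}$. \qed

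\section{Proof of Theorem~\ref{thm:density}}

We use Burkholder's inequality with the constant of \citet[Theorem~2.1]{Rio2009}: if $q\ge2$ and $D_k\in L^q$ are real martingale differences, then
\begin{equation}\label{eq:rio}
\Bigl\|\sum_kD_k\Bigr\|_q^2\le(q-1)\sum_k\|D_k\|_q^2 .
\end{equation}
Separating real and imaginary parts gives the same bound for complex $D_k$, with $2q$ in place of $q-1$.

Let $Y\in L^q$ be a function of $\mathcal H_n$, and put $P_kY=\mathbb E(Y\mid\mathcal H_k)-\mathbb E(Y\mid\mathcal H_{k-1})$. By backward martingale convergence and Kolmogorov's zero--one law, $Y-\mathbb EY=\sum_{k\le n}P_kY$ in $L^q$. Moreover, $P_kY=\mathbb E(Y-Y^{(k)}\mid\mathcal H_k)$. Hence
\begin{equation}\label{eq:resample}
\|P_kY\|_q\le\|Y-Y^{(k)}\|_q,
\qquad
\|Y-\mathbb EY\|_q^2\le2q\sum_{k\le n}\|Y-Y^{(k)}\|_q^2 .
\end{equation}
Write $M_q=\mathcal Kq^\vartheta$, so that $\sum_t\delta_{t,q,j}\le M_q$.

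\begin{lemma}\label{lem:quadratic}
Let $(a_\tau)_{\tau\in\mathbb Z}$ be a square-summable complex sequence, and let $Q=\sum_{s,t=1}^na_{s-t}X_{s,i}X_{t,j}$. For every $q\ge2$,
\[
\|Q-\mathbb EQ\|_q\le6q\sqrt n\,\|a\|_2M_{2q}^2 .
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:resample} twice, each time with Young's inequality $\|c*w\|_2\le\|c\|_2\|w\|_1$. A linear form $Y=\sum_{t=1}^nc_tX_{t,j}$ is centered and satisfies $\|Y-Y^{(k)}\|_{2q}\le\sum_t|c_t|\delta_{t-k,2q,j}$. Therefore $\|Y\|_{2q}\le2\sqrt q\,\|c\|_2M_{2q}$. Next,
\[
Q-Q^{(k)}=\sum_s(X_{s,i}-X^{(k)}_{s,i})\sum_ta_{s-t}X_{t,j}
+\sum_t(X_{t,j}-X^{(k)}_{t,j})\sum_sa_{s-t}X^{(k)}_{s,i}.
\]
The resampled process has the same law as the original one. Each inner sum thus has $L^{2q}$ norm at most $b:=2\sqrt q\,\|a\|_2M_{2q}$, and H\"older's inequality gives
\[
\|Q-Q^{(k)}\|_q\le b\sum_{t=1}^n(\delta_{t-k,2q,i}+\delta_{t-k,2q,j}).
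\]
As a sequence in $k$, the right-hand side has $\ell_2$ norm at most $2b\sqrt n\,M_{2q}$. Now \eqref{eq:resample} gives the claim with constant $4\sqrt2<6$.
\end{proof}

In the rest of this section, $h=h_n$, and $C$ denotes constants determined by $\gamma,\vartheta,\beta,K,H,C_0$. The Fourier coefficients of $W_h$ are
\[
\kappa_\tau=\int_{-\pi}^\pi W_h(a)e^{\mathrm i\tau a}\,\mathrm da=\int_{-1}^1K(v)\cos(h\tau v)\,\mathrm dv,
\]
and consequently
\begin{equation}\label{eq:lag}
\tilde f_{ij}(\omega)=\frac1{2\pi n}\sum_{s,t=1}^n\kappa_{s-t}\,e^{-\mathrm i(s-t)\omega}X_{s,i}X_{t,j}.
\end{equation}

\paragraph{Stochastic term.}
At most $1+H/\pi$ terms in the sum defining $W_h(a)$ are nonzero, so $0\le W_h\le C/h$. As $W_h$ integrates to one over a period, Parseval's identity gives $\sum_\tau\kappa_\tau^2=2\pi\int_{-\pi}^\pi W_h^2\le C/h$. Put $g=\tilde f-\mathbb E\tilde f$. By \eqref{eq:lag} and Lemma~\ref{lem:quadratic},
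\[
\|g_{ij}(\omega)\|_q\le\sigma_q:=\frac{C\mathcal K^2q^{2\vartheta+1}}{\sqrt{nh}}
\qquad\text{for all }i,j,\omega\text{ and }q\ge2 .
\]
For even $q$, the function $|g_{ij}|^q$ is a nonnegative trigonometric polynomial of degree at most $q(n-1)$. It has at most $2qn$ nonzero coefficients, each bounded in modulus by its mean value. Hence
\[
\mathbb E\sup_\omega\|g(\omega)\|_{\max}^q
\le\sum_{i,j}\frac{2qn}{2\pi}\int_{-\pi}^\pi\mathbb E|g_{ij}(\omega)|^q\,\mathrm d\omega
\le2qnp^2\sigma_q^q .
\]
Let $q$ be the least even integer with $q\ge(1+\gamma)[1+\log(np^2)]$. Markov's inequality and $2q\le e^q$ yield
\[
\mathbb P\Bigl\{\sup_\omega\|g(\omega)\|_{\max}>e^2\sigma_q\Bigr\}\le2qnp^2e^{-2q}\le np^2e^{-q}\le n^{-\gamma}.
\]
Since $q\le(3+\gamma)[1+\log(np^2)]$, the threshold $e^2\sigma_q$ is bounded by the second term of $\Delta_f$ for a suitable $C_2$.

\paragraph{Bias term.}
For $\tau\ge0$, orthogonality of the projections $P_k$ and the first bound in \eqref{eq:resample} give $|\Gamma_{ij}(\tau)|\le\sum_{t\ge0}\delta_{t+\tau,2,i}\,\delta_{t,2,j}$. Summing over $\tau$ and using $\Gamma_{ij}(-\tau)=\Gamma_{ji}(\tau)$, we obtain
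\begin{equation}\label{eq:tail}
\sum_{|\tau|\ge x}|\Gamma_{ij}(\tau)|\le2M_2^2(1+x)^{-\beta},\qquad x\ge0 .
\end{equation}
By \eqref{eq:lag}, the series for $\mathbb E\tilde f$ is the series for $f$ with weights $w_\tau=(1-|\tau|/n)_+\kappa_\tau$ inserted. These satisfy both $|1-w_\tau|\le2$ and $|1-w_\tau|\le h^2\tau^2/2+|\tau|/n$. Use the first bound if $h|\tau|\ge1$ and the second otherwise. This gives
\[
|1-w_\tau|\le2(1\wedge h^2\tau^2)+\frac1{nh}
=4h^2\int_0^{1/h}x\,\mathbf 1\{x\le|\tau|\}\,\mathrm dx+\frac1{nh}.
\]
Multiplying by $|\Gamma_{ij}(\tau)|$, summing, and applying \eqref{eq:tail}, we find
\[
2\pi\sup_\omega\|\mathbb E\tilde f(\omega)-f(\omega)\|_{\max}
\le8M_2^2h^2\int_0^{1/h}\frac{x\,\mathrm dx}{(1+x)^\beta}+\frac{2M_2^2}{nh}.
\]
The integral is at most $h^{\beta-2}/(2-\beta)$ for $\beta<2$, at most $1+(\log h^{-1})_+$ for $\beta=2$, and at most $1/(\beta-2)$ for $\beta>2$. The first term is therefore at most $C\mathcal K^2b_\beta(h)$. The second is absorbed by enlarging $C_2$, because $(nh)^{-1}\le(C_0nh)^{-1/2}$. \qed

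\section{Proof of Proposition~\ref{prop:glasso}}

\paragraph{The linear system.}
Optimality gives $\Psi^{-1}=\tilde S+\lambda Z$, where $Z$ is a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\Psi$. Thus $\|Z\|_{\max}\le1$, and $Z_{ij}\Psi_{ij}=|\Psi_{ij}|$ for $i\ne j$. Put $E=\Psi^{-1}-S$. Since $A$ contains the diagonal,
\begin{equation}\label{eq:kkt}
\|E\|_{\max}\le\eta,
\qquad
E_{ij}\Psi_{ij}\ge(\lambda-\Delta)|\Psi_{ij}|\quad\text{for }(i,j)\in A^c .
\end{equation}
On the space of all real $N\times N$ matrices, symmetric or not, define the linear map
\[
L(Y)=SY\Psi^{-1}=SYS+SYE .
\]
It satisfies
\begin{equation}\label{eq:L}
L(\Psi-T)=-E,
\qquad
\langle Y,L(Y)\rangle=\|S^{1/2}Y\Psi^{-1/2}\|_F^2>0\quad\text{for }Y\ne0 .
\end{equation}
By this positivity, $Y\mapsto L(Y)_A$ is injective on the matrices supported on $A$, and hence maps them onto $\mathbb R^A$. Let $U$ be the matrix supported on $A$ with $L(U)_A=-E_A$. We bound $U$ and then show that $U=\Psi-T$.

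\paragraph{Bounding $U$.}
Put $R=SUE$. The equation for $U$ reads $\Xi_{AA}U_A=-(E+R)_A$. Each row of $U$ has at most $m$ nonzero entries, so
\[
\|R\|_{\max}\le\|S\|_\infty\|U\|_\infty\|E\|_{\max}\le m\phi_S\eta\,\|U\|_{\max}.
\]
By \eqref{eq:small}, it follows that $\|U\|_{\max}\le\phi_\Xi(\eta+\|R\|_{\max})\le\phi_\Xi\eta+\frac14\|U\|_{\max}$. Hence
\begin{equation}\label{eq:U}
\|U\|_{\max}\le\tfrac43\phi_\Xi\eta,\qquad\|R\|_{\max}\le\alpha\eta/3 .
\end{equation}
Outside $A$ we have $L(U)_{A^c}=-\Xi_{A^cA}(\Xi_{AA})^{-1}(E+R)_A+R_{A^c}$. For $(i,j)\in A^c$, therefore,
\begin{equation}\label{eq:off}
|L(U)_{ij}|\le(1-\alpha)\eta+2\|R\|_{\max}\le\eta-\alpha\eta/3\le\eta-2\Delta=\lambda-\Delta,
\end{equation}
where the last inequality uses $\alpha\eta\ge8\Delta$.

\paragraph{Identifying $U$.}
Let $V=\Psi-T-U$. Then $L(V)=-E-L(U)$ vanishes on $A$, while $V$ agrees with $\Psi$ on $A^c$. By \eqref{eq:kkt} and \eqref{eq:off},
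\[
\langle V,L(V)\rangle=-\sum_{(i,j)\in A^c}\Psi_{ij}\bigl(E_{ij}+L(U)_{ij}\bigr)\le0 .
\]
Now \eqref{eq:L} forces $V=0$. Thus $\Psi=T+U$ is supported on $A$, and \eqref{eq:U} is the required bound. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:support}}

Work on the event \eqref{eq:density} and fix any $\omega$. We have $\tilde f_{jj}(\omega)\ge\Lambda_{\min}-\Delta_f>0$, so Proposition~\ref{prop:exist} defines $\tilde\Theta(\omega)$. Apply Proposition~\ref{prop:glasso} with
\[
S=\mathcal S(\omega),\quad\tilde S=\tilde{\mathcal S}(\omega),\quad\Delta=\Delta_f,\quad m=2d^{\max},\quad\phi_S=\phi^{\max}_{\mathcal S},\quad\phi_\Xi=\phi^{\max}_\Xi .
\]
These choices are valid because $\mathcal R$ does not increase $\|\cdot\|_{\max}$ and at most doubles the number of nonzero entries in a row. Since $\eta\le C_\lambda\Delta_f$, condition \eqref{eq:small} follows from the tuning range and \eqref{eq:scaling}.

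It follows that the Hermitian matrix $D=\tilde\Theta(\omega)-\Theta(\omega)$ vanishes wherever $\Theta(\omega)$ does, and that the real and imaginary parts of its entries are at most $r$ in absolute value. Its diagonal is real. Hence $\tilde{\mathcal E}_\omega\subseteq\mathcal E_\omega$ and
\[
\|D\|_{\max}\le\sqrt2\,r,\qquad
\|D\|_F^2\le(p+2s^{\max})r^2,\qquad
\|D\|_2\le\|D\|_\infty\le\sqrt2\,d^{\max}r .
\]
The event \eqref{eq:density} does not depend on $\omega$, so Theorem~\ref{thm:main} is proved. On the same event, $|\Theta_{ij}(\omega)|>\sqrt2\,r$ implies $\tilde\Theta_{ij}(\omega)\ne0$, which proves Corollary~\ref{cor:support}. \qed

\begin{thebibliography}{99}

\bibitem[Banerjee et~al.(2008)]{Banerjee2008}
Banerjee, O., El~Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} \textbf{9} 485--516.

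\bibitem[Dahlhaus(2000)]{Dahlhaus2000}
Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. \emph{Metrika} \textbf{51} 157--172.

\bibitem[Deb et~al.(2024)]{Deb2024}
Deb, N., Kuceyeski, A. and Basu, S. (2024). Regularized estimation of sparse spectral precision matrices. arXiv:2401.11128.

\bibitem[Duchi et~al.(2008)]{Duchi2008}
Duchi, J., Gould, S. and Koller, D. (2008). Projected subgradient methods for learning sparse Gaussians. In \emph{Proc. 24th Conference on Uncertainty in Artificial Intelligence}. arXiv:1206.3249.

\bibitem[Fiecas et~al.(2019)]{Fiecas2019}
Fiecas, M., Leng, C., Liu, W. and Yu, Y. (2019). Spectral analysis of high-dimensional time series. \emph{Electron. J. Stat.} \textbf{13} 4079--4101.

\bibitem[Graczyk et~al.(2025)]{Graczyk2025}
Graczyk, P., Ko{\l}odziejek, B., Nakashima, H. and Wilczy\'nski, M. (2025). From graphical lasso to atomic norms: High-dimensional pattern recovery. arXiv:2506.13353.

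\bibitem[Liu and Wu(2010)]{LiuWu2010}
Liu, W. and Wu, W.~B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} \textbf{26} 1218--1245.

\bibitem[Loh and Wainwright(2017)]{LohWainwright2017}
Loh, P.-L. and Wainwright, M.~J. (2017). Support recovery without incoherence: A case for nonconvex regularization. \emph{Ann. Statist.} \textbf{45} 2455--2482.

\bibitem[Ravikumar et~al.(2011)]{Ravikumar2011}
Ravikumar, P., Wainwright, M.~J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} \textbf{5} 935--980.

\bibitem[Rio(2009)]{Rio2009}
Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} \textbf{22} 146--163.

\bibitem[Waghmare et~al.(2023)]{Waghmare2023}
Waghmare, K.~G., Masak, T. and Panaretos, V.~M. (2023). The functional graphical lasso. arXiv:2306.02347.

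\bibitem[Wainwright(2009)]{Wainwright2009}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

\bibitem[Wang et~al.(2026)]{WSZ2026}
Wang, L., Shen, L. and Zhou, Z. (2026). Sparse spectral precision matrix estimation for high-dimensional time series. arXiv:2611.41520.

\bibitem[Wu(2005)]{Wu2005}
Wu, W.~B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} \textbf{102} 14150--14154.

\bibitem[Xiao and Wu(2011)]{XiaoWu2011}
Xiao, H. and Wu, W.~B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.

\bibitem[Zhao and Yu(2006)]{ZhaoYu2006}
Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} \textbf{7} 2541--2563.

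\end{thebibliography}

\end{document}
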